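# Convex Clustering at the Optimal Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-norms (SON) clustering is convex and stable, but the separation it needs grows linearly with the ratio of the cluster sizes. We show that convexity does not force this loss. We construct a data-independent convex penalty, solvable by semidefinite programming, that returns the exact centroids whenever they are more than twice the largest cluster diameter apart. The number of clusters, their sizes and the dimension are arbitrary, and exact fusion survives adversarial outliers. No method can improve the factor two, and no method with the same guarantee has a smaller uniform Lipschitz constant. The procedure also attains the exact recovery threshold for low-dimensional Gaussian mixtures without any balance assumption. A second penalty, tractable in every fixed dimension, separates arbitrarily close disjoint balls, which SON provably cannot do.

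## 1 Introduction

Most clustering objectives are non-convex, and their solutions can jump under a small change of the data or of the initialization. SON [10, 15, 19] avoids this. Given a data matrix $\mathbf A\in\mathbb R^{n\times p}$, it solves

$$\min_{\mathbf X}\ \|\mathbf A-\mathbf X\|_F^2+\alpha\sum_{i<j}\|\mathbf X_i-\mathbf X_j\| \tag{1}$$

and groups the equal rows of the solution.

Zhu, Xu, Leng and Yan [23] proved the first recovery guarantee for (1). For two cubes of diagonal $s$ holding $n_1\le n_2$ points, they require a gap of about $(1+2n_2/n_1)s$. They hoped that their analysis would lead to new convex clustering methods.

The dependence on $n_2/n_1$ is unavoidable for SON. If SON outputs clusters with sizes $n_a$ and centroids $\mathbf m_a$, then cluster $a$ lies within $\alpha n_a/2$ of $\mathbf m_a$, and $\|\mathbf m_a-\mathbf m_b\|>\alpha(n_a+n_b)/2$ [8, Proposition 1.8; 16]. So the separation must exceed $1+n_b/n_a$ times the radius of cluster $a$. SON also fails on two equally sampled disjoint balls in dimension $p\ge2$ when they are close [8].

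We ask whether every fixed convex penalty has these limitations. We show that both can be removed.

### 1.1 A Convex Procedure That Selects Its Own Weights

Fix a length $\Delta>0$. Call $\mathbf X$ **$\Delta$-separated** if any two of its rows are either equal or at least $\Delta$ apart. Equivalently, $\varphi(\|\mathbf X_i-\mathbf X_j\|)\le0$ for all $i,j$, where

$$\varphi(t)=t(\Delta-t).$$

For weights $w_{ij}=w_{ji}\ge0$, let $\mathbf L_w=\sum_{i<j}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ be the graph Laplacian. Define

$$\mathbb W=\{w\ge0:\mathbf L_w\preceq\mathbf I\},\qquad \mathfrak R(\mathbf X)=\max_{w\in\mathbb W}\sum_{i<j}w_{ij}\,\varphi(\|\mathbf X_i-\mathbf X_j\|). \tag{2}$$

For a parameter $0<\gamma<1$, our procedure is

$$\hat{\mathbf X}=\arg\min_{\mathbf X}\ \|\mathbf A-\mathbf X\|_F^2+\gamma\,\mathfrak R(\mathbf X). \tag{3}$$

A maximizing $w$ puts no weight on rows more than $\Delta$ apart, so distant clusters do not attract each other. Inside a cluster of size $n_a$ it can use weights $1/n_a$, so small and large clusters are held together equally well. The constraint $\mathbf L_w\preceq\mathbf I$ makes (3) strongly convex. Up to a rescaling of its solution, (3) is Problem (1) with another convex penalty that does not depend on $\mathbf A$ (Proposition 1).

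Our main contribution is an exact recovery theorem for (3) with no dependence on the number or the sizes of the clusters (Theorem 1). Its separation and its stability are both optimal (Theorem 2). A second penalty handles nearby balls (Theorem 3).

**Related Work:** Panahi et al. [18] and Sun et al. [22] extended [23] to many clusters. With uniform weights, their conditions need a separation of at least order $n/\min_a n_a$ diameters. Jiang et al. [12] recovered the cores of Gaussian mixtures at a separation inversely proportional to the smallest mixing weight.

Weights computed from the data can do much better [7, 20, 22]. In particular, Dunlap and Mourrat [7] use them to separate close balls with vanishing mean-square error. The penalty then changes with the data, and the Lipschitz bound enjoyed by a fixed convex penalty no longer applies. Folded concave penalties [17] reduce the attraction between clusters but give up convexity.

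The guarantees for relaxations of $k$-means and $k$-median [1, 6, 14] assume comparable sizes or deteriorate with imbalance. For example, Del Pia and Ma [6] separate arbitrarily close balls with radially decreasing densities and equal sample sizes. Jacob et al. [11] derived a fixed convex penalty from $k$-means, without an exact recovery theorem. Kovalev [13] studies Lipschitz clustering in the Hausdorff metric, where the best constants grow linearly in $n$.

We borrow three ideas. Absorbing the concavity of a penalty into a quadratic loss goes back to [2]; see also [21] and the quadratic envelopes of [3]. The duality between Laplacian eigenvalue constraints and point configurations appears in [9]. The certificate in Definition 2, and the device of contracting a cluster to its centroid, come from the analysis of SON by Chiquet et al. [5].

**Notation:** $\mathbf A_i$ is the $i$th row of $\mathbf A$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B(\mathbf z,r)$ for the closed ball of radius $r$ about $\mathbf z$. Isometries of $\mathbb R^p$ act on matrices row by row. Lipschitz constants refer to the Frobenius norm.

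## 2 Main Result

### 2.1 Preliminaries

**Definition 1.** ***Clusters** are disjoint nonempty sets $\mathbb I_1,\dots,\mathbb I_k\subseteq\{1,\dots,n\}$, with sizes $n_a$ and centroids $\mathbf m_a=n_a^{-1}\sum_{i\in\mathbb I_a}\mathbf A_i$. Rows in no cluster are **outliers**. The **centroid matrix** $\mathbf M$ has $\mathbf M_i=\mathbf m_a$ for $i\in\mathbb I_a$, and $\mathbf M_i=\mathbf A_i$ for outliers.*

**Definition 2.** *The **spread** $\rho_a$ of cluster $a$ is the least $\rho$ for which there are vectors $\mathbf q_{ij}=-\mathbf q_{ji}$, $i,j\in\mathbb I_a$, with*

$$\|\mathbf q_{ij}\|\le\rho,\qquad \mathbf A_i-\mathbf m_a=\frac1{n_a}\sum_{j\in\mathbb I_a}\mathbf q_{ij}.$$

Taking $\mathbf q_{ij}=\mathbf A_i-\mathbf A_j$ shows that the spread is at most the diameter. In the notation of [8], it is $\lambda_1$ of the empirical distribution of the cluster.

**Definition 3.** *A function $\mathfrak P:\mathbb R^{n\times p}\to[0,\infty)$ is **admissible** if it is invariant under row permutations and isometries, and $\|\mathbf X\|_F^2+\mathfrak P(\mathbf X)$ is convex.*

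### 2.2 Theoretical Guarantees

**Theorem 1. (Exact Recovery)** *Let $0\le\varepsilon<1$. Suppose that for each $a$, at most $\varepsilon n_a$ outliers lie within distance $2\Delta$ of $\mathbf m_a$. Suppose also that*

$$\rho_a\le(1-\varepsilon)\frac{\gamma\Delta}{2}\quad\text{for all }a,\qquad \|\mathbf m_a-\mathbf m_b\|\ge(1+\gamma\varepsilon)\Delta\quad\text{for all }a\ne b.$$

*Then the solution of Problem (3) has the following properties.*

1. *All rows of $\hat{\mathbf X}$ in $\mathbb I_a$ equal one vector $\mathbf y_a$, and $\|\mathbf y_a-\mathbf y_b\|\ge\Delta$ for $a\neq b$.*
2. *$\|\mathbf y_a-\mathbf m_a\|\le\varepsilon\gamma\Delta/2$ for all $a$, and $\|\hat{\mathbf X}_i-\mathbf A_i\|\le\gamma\Delta/2$ for all $i$.*

*In particular, suppose there are no outliers, every cluster has diameter at most $s$, and the centroids are at least $\Delta>2s>0$ apart. Then $\gamma=2s/\Delta$ gives $\hat{\mathbf X}=\mathbf M$.*

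In the setting of [23], cubes of diagonal at most $s$ are therefore recovered as soon as their gaps exceed $2s$. There may be any number of cubes, holding any numbers of points.

The hypothesis concerns centroids only. Points of different clusters may be arbitrarily close, so thresholding pairwise distances does not solve these instances. Outliers far from the centroids are unrestricted.

The theorem also covers clusters of different scales. Take $k=1$ and $\varepsilon=0$. A set of diameter $s$ whose centroid is at distance at least $D$ from all other points is then an exact cluster of $\hat{\mathbf X}$ whenever $2s/\gamma\le\Delta<D/2$, whatever the remaining data are.

The procedure keeps the structural advantages of SON.

**Proposition 1. (Convexity, Invariance and Stability)** *The function $\mathfrak R$ is admissible. For any admissible $\mathfrak P$ and $0<\gamma<1$, let $J_{\mathbf A}(\mathbf X)=\|\mathbf A-\mathbf X\|_F^2+\gamma\mathfrak P(\mathbf X)$.*

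1. *$J_{\mathbf A}$ is strongly convex, and its minimizer $\hat{\mathbf X}$ satisfies*
$$J_{\mathbf A}(\mathbf X)\ge J_{\mathbf A}(\hat{\mathbf X})+(1-\gamma)\|\mathbf X-\hat{\mathbf X}\|_F^2\quad\text{for all }\mathbf X. \tag{4}$$
2. *The map $\mathbf A\mapsto\hat{\mathbf X}$ commutes with row permutations and isometries, and is $1/(1-\gamma)$-Lipschitz.*
3. *There is a convex penalty $\Psi$, independent of $\mathbf A$ and with the same invariances, such that the minimizer of $\|\mathbf A-\mathbf X\|_F^2+\Psi(\mathbf X)$ is $\hat{\mathbf X}$ contracted by the factor $1-\gamma$ about its mean row.*

Call $\mathbf A$ **$(s,\Delta)$-clustered** by a partition of its rows if the parts have diameter at most $s$ and their centroids are at least $\Delta$ apart. For $\Delta>2s$, Problem (3) maps every such matrix to its centroid matrix, with global Lipschitz constant at most $\Delta/(\Delta-2s)$. Neither the condition nor the constant can be improved uniformly in $n$, by any method.

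**Theorem 2. (Optimality)** *Let $p\ge2$, let $n\ge4$ be even, and set $c_n=\cos^2(\pi/n)$.*

1. *If $\Delta\le2sc_n$, then some matrix is $(s,\Delta)$-clustered by two different partitions into pairs.*
2. *If $\Delta>2s$, then every map that sends each $(s,\Delta)$-clustered matrix to its centroid matrix has Lipschitz constant at least $\Delta/(\Delta-2sc_n)$.*

Next we apply Theorem 1 to random data.

**Corollary 1. (Gaussian Mixtures)** *Let each row be one of the means $\boldsymbol\mu_a$ plus independent $N(\mathbf 0,\mathbf I_p)$ noise. Put $D=\min_{a\ne b}\|\boldsymbol\mu_a-\boldsymbol\mu_b\|$. The following hold with probability tending to one as $n\to\infty$.*

1. *Let the labels be deterministic, with $\min_an_a\to\infty$ and $p=o(\log n)$. Suppose $D\ge(1+\delta)\sqrt{8\log n}$ for a fixed $\delta>0$. Then $\hat{\mathbf X}=\mathbf M$ for $\Delta=(1+\delta/2)\sqrt{8\log n}$ and $\gamma=(1+\delta/4)/(1+\delta/2)$.*
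2. *Let the rows be drawn from a fixed mixture with smallest weight $\pi_{\min}$. Set $r=\sqrt p+\sqrt{2\log(4/\pi_{\min})}$ and suppose $D\ge16r$. Then for $\Delta=10r$ and $\gamma=4/5$, the points in each ball $\mathbb B(\boldsymbol\mu_a,r)$ are fused, and different balls receive different values.*

In part 1, the threshold $\sqrt{8\log n}$ is information-theoretically necessary already for two equal clusters [4]. Here it is attained for an unknown number of clusters with unrestricted size ratios. Part 2 replaces the factor $1/\pi_{\min}$ in [12] by a term of order $\sqrt{\log(1/\pi_{\min})}$.

Theorem 1 does not cover nearly touching balls, because for $p\geq2$ the spread of a uniform ball exceeds its radius [8]. For these we use a penalty built from sphere packings.

**Definition 4.** *Let $\mathbf u$ be uniform on $\mathbb B(\mathbf 0,\Delta/2)$. The **packing penalty** $\mathfrak B(\mathbf X)$ is the minimum of $\sum_i\lambda_i$ over $\lambda_1,\dots,\lambda_n\ge0$ such that*

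$$\mathrm E\,\min_i\big(\|\mathbf z+\mathbf u-\mathbf X_i\|^2+\lambda_i\big)\ \ge\ \mathrm E\|\mathbf u\|^2\qquad\text{for all }\mathbf z\in\mathbb R^p. \tag{5}$$

**Theorem 3. (Nearby Balls)** *The function $\mathfrak B$ is admissible. Let $\hat{\mathbf X}$ solve Problem (3) with $\mathfrak B$ in place of $\mathfrak R$, and suppose there are no outliers.*

1. *Suppose the centroids are at least $\Delta$ apart, and for every $a$ and every convex $f:\mathbb R^p\to\mathbb R$,*
$$\frac1{n_a}\sum_{i\in\mathbb I_a}f\Big(\frac{\mathbf A_i-\mathbf m_a}{\gamma}\Big)\le\mathrm Ef(\mathbf u). \tag{6}$$
*Then $\hat{\mathbf X}=\mathbf M$.*
2. *Let $0<\delta<1$. Let cluster $a$ consist of $n_a$ independent uniform points from a unit ball, with the centers at least $2+\delta$ apart. Take $\Delta=2+\delta/2$ and $\gamma=(2+\delta/4)/\Delta$. Then $\hat{\mathbf X}=\mathbf M$ with probability at least $1-C\sum_ae^{-cn_a}$, where $C,c>0$ depend only on $p$ and $\delta$.*

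The constant $2$ is optimal, since below it the balls overlap.

## 3 Kernelization and Computation

**Semidefinite form.** The maximization in (2) and its dual are both strictly feasible. Hence

$$\mathfrak R(\mathbf X)=\min\{\operatorname{tr}\mathbf N:\ \mathbf N\succeq0,\ \mathbf N_{ii}+\mathbf N_{jj}-2\mathbf N_{ij}\ge\varphi(\|\mathbf X_i-\mathbf X_j\|)\text{ for all } i<j\}.$$

Substituting $\mathbf G=\mathbf N+\mathbf X\mathbf X^T$ turns (3) into

$$\begin{aligned}\min_{\mathbf X,\mathbf G}\quad&(1-\gamma)\|\mathbf X\|_F^2-2\langle\mathbf A,\mathbf X\rangle+\gamma\operatorname{tr}\mathbf G\\ \text{s.t.}\quad&\begin{pmatrix}\mathbf G&\mathbf X\\ \mathbf X^T&\mathbf I\end{pmatrix}\succeq0,\qquad \mathbf G_{ii}+\mathbf G_{jj}-2\mathbf G_{ij}\ge\Delta\|\mathbf X_i-\mathbf X_j\|\quad(i<j).\end{aligned}$$

This can be written as a semidefinite program of size polynomial in $n$ and $p$.

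**Kernels.** Reflection across the span of the data is an isometry that fixes $\mathbf A$. By Proposition 1 it fixes $\hat{\mathbf X}$, so the rows of $\hat{\mathbf X}$ lie in that span. The same holds in a Hilbert space, since $\mathbf A$ and any competitor lie in a common finite-dimensional subspace. Given a kernel matrix $\mathbf K$, it therefore suffices to solve (3) with $\mathbf A=\mathbf K^{1/2}$. Theorem 1 then applies with distances measured in the feature space.

**The packing penalty.** Rescale so that $\Delta=2$, and put $\beta=(\mathrm E\|\mathbf u\|^2)^{1/2}<1$. The function $d(\mathbf x)=\min_i(\|\mathbf x-\mathbf X_i\|^2+\lambda_i)^{1/2}$ is 1-Lipschitz. Hence so is $G(\mathbf z)=(\mathrm E\,d(\mathbf z+\mathbf u)^2)^{1/2}$, and (5) reads $G\ge\beta$.

The choice $\mathbf X=\mathbf A$, $\lambda_i=1$ is feasible, so we may add the constraint $\|\mathbf X-\mathbf A\|_F\le\sqrt n$. Then (5) holds automatically for $\mathbf z$ farther than $\sqrt n+2$ from all data points.

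For $0<h<\beta$, replace $\mathbf u$ by a finitely supported vector within $h$ of it. Require the resulting $G$ to be at least $\beta-h$ on an $h$-net of the remaining $\mathbf z$. This relaxation has size $(n/h)^{O(p)}$ for fixed $p$, and it is convex in the variables $\mathbf X$ and $t_i=\|\mathbf X_i\|^2+\lambda_i$.

Its solution has $G\ge\beta-3h$ everywhere, so adding $6h$ to every $\lambda_i$ restores (5). By (4), it satisfies $\|\mathbf X-\hat{\mathbf X}\|_F^2\le6nh/(1-\gamma)$. An error below $\Delta/4$ reveals the clusters in Theorem 3, so they are found in polynomial time for fixed $p$ and $\gamma$.

## 4 Proof

### 4.1 Preliminaries

**Proof of Proposition 1.** The function $\mathfrak R$ is nonnegative because $0\in\mathbb W$, and its invariances are immediate. For $w\in\mathbb W$,

$$\|\mathbf X\|_F^2+\sum_{i<j}w_{ij}\varphi(\|\mathbf X_i-\mathbf X_j\|)=\operatorname{tr}\mathbf X^T(\mathbf I-\mathbf L_w)\mathbf X+\Delta\sum_{i<j}w_{ij}\|\mathbf X_i-\mathbf X_j\|. \tag{7}$$

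The right side is convex and nonnegative. Maximizing over $w$ shows that $\mathfrak R$ is admissible.

For admissible $\mathfrak P$, the function $J_{\mathbf A}-(1-\gamma)\|\cdot\|_F^2$ is convex, which gives part 1. Uniqueness of the minimizer gives the symmetries in part 2. Now add (4) for $\mathbf A$ at $\hat{\mathbf X}'$ to (4) for $\mathbf A'$ at $\hat{\mathbf X}$. This yields

$$(1-\gamma)\|\hat{\mathbf X}-\hat{\mathbf X}'\|_F^2\le\langle\mathbf A-\mathbf A',\hat{\mathbf X}-\hat{\mathbf X}'\rangle,$$

and the Lipschitz bound follows.

For part 3, let $\mathbf X^\circ$ be $\mathbf X$ with its mean row subtracted, and let $\mathbf Y=\mathbf X^\circ/(1-\gamma)$. Define the convex function $\Psi(\mathbf X)=\gamma(1-\gamma)\big(\|\mathbf Y\|_F^2+\mathfrak P(\mathbf Y)\big)$. Both $\Psi$ and $\mathfrak P$ are translation invariant, so both minimizers have the same mean row as $\mathbf A$. The claim follows from

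$$\|\mathbf A^\circ-\mathbf X^\circ\|_F^2+\Psi(\mathbf X)=\gamma\|\mathbf A^\circ\|_F^2+(1-\gamma)J_{\mathbf A^\circ}(\mathbf Y).\qquad\square$$

We use three properties of $\mathbb W$.

- It is compact, convex and invariant under permutations of the indices.
- Setting some weights to zero keeps $w$ in $\mathbb W$, because it decreases $\mathbf L_w$.
- Every degree $d_i=\sum_jw_{ij}=(\mathbf L_w)_{ii}$ is at most $1$.

Write

$$F_{\mathbf A}(\mathbf X,w)=\|\mathbf A-\mathbf X\|_F^2+\gamma\sum_{i<j}w_{ij}\varphi(\|\mathbf X_i-\mathbf X_j\|).$$

By (7), $F_{\mathbf A}(\cdot,w)$ is strongly convex for each $w\in\mathbb W$. It is minimized at $\mathbf X$ if and only if

$$2(\mathbf A_i-\mathbf X_i)=\gamma\sum_jw_{ij}\big(\Delta\mathbf v_{ij}-2(\mathbf X_i-\mathbf X_j)\big)\quad\text{for all }i, \tag{8}$$

for some subgradients $\mathbf v_{ij}=-\mathbf v_{ji}$ of the norm at $\mathbf X_i-\mathbf X_j$.

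Suppose that (8) holds and that $w$ is supported on pairs with $\|\mathbf X_i-\mathbf X_j\|\le\Delta$. Since $|\Delta-2t|\le\Delta$ on $[0,\Delta]$, each bracket in (8) with positive weight has norm at most $\Delta$. Hence

$$\|\mathbf A_i-\mathbf X_i\|\le\gamma\Delta d_i/2. \tag{9}$$

### 4.2 Proof of Theorem 1

We first solve a problem in which each cluster is contracted to a point. Its optimal weights use at most an $\varepsilon$ fraction of each cluster's share of the constraint $\mathbf L_w\preceq\mathbf I$. We then spend the rest on holding the cluster together.

**Step 1: the contracted problem.** Let $\mathbb X$ be the space of matrices that are constant on each cluster. Let $\Gamma$ be the group of permutations that preserve each cluster and fix each outlier. Let $\mathbb W_0$ consist of the $\Gamma$-invariant $w\in\mathbb W$ that vanish on every pair containing no outlier.

The set $\mathbb W_0$ is compact and convex. The function $F_{\mathbf M}$ is continuous, affine in $w$, and convex in $\mathbf X$. By (7) it is coercive in $\mathbf X$ uniformly in $w$. The minimax theorem therefore gives a saddle point $(\mathbf X,w)$ of $F_{\mathbf M}$ on $\mathbb X\times\mathbb W_0$. Let $\mathbf y_a$ be the value of $\mathbf X$ on $\mathbb I_a$.

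The function $F_{\mathbf M}(\cdot,w)$ is $\Gamma$-invariant and strongly convex. So its unconstrained minimizer lies in $\mathbb X$ and equals $\mathbf X$. Thus (8) holds with $\mathbf M$ in place of $\mathbf A$.

Moreover, $w$ vanishes on pairs with $\|\mathbf X_i-\mathbf X_j\|>\Delta$. Otherwise, deleting all such weights would stay in $\mathbb W_0$ and increase $F_{\mathbf M}(\mathbf X,\cdot)$. By (9),

$$\|\mathbf M_i-\mathbf X_i\|\le\gamma\Delta d_i/2\le\gamma\Delta/2\quad\text{for all }i. \tag{10}$$

**Step 2: cluster degrees are small.** Suppose $i\in\mathbb I_a$ and $w_{ij}>0$. Then $j$ is an outlier, and (10) gives $\|\mathbf A_j-\mathbf m_a\|\le\Delta+\gamma\Delta<2\Delta$. There are at most $\varepsilon n_a$ such outliers, each of degree at most $1$. All members of $\mathbb I_a$ have the same degree $d^{(a)}$, so

$$n_ad^{(a)}\le\varepsilon n_a.$$

By (10), $\|\mathbf y_a-\mathbf m_a\|\le\varepsilon\gamma\Delta/2$. The separation hypothesis now gives $\|\mathbf y_a-\mathbf y_b\|\ge\Delta$ for $a\ne b$.

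It follows that $w$ attains the maximum in (2) at $\mathbf X$. Indeed, take any $w'\in\mathbb W$. Pairs containing no outlier have $\varphi\le0$, so deleting them does not lower the value of $w'$. Averaging the result over $\Gamma$ keeps its value and gives an element of $\mathbb W_0$.

**Step 3: restoring the clusters.** Define $w^*_{ij}=(1-\varepsilon)/n_a$ for distinct $i,j\in\mathbb I_a$, and $w^*_{ij}=w_{ij}$ for all other pairs. Let $\mathbb H_a\subseteq\mathbb R^n$ be the space of vectors supported on $\mathbb I_a$ with zero sum, and let $\boldsymbol\Pi_a$ be the orthogonal projection onto it. Then

$$\mathbf L_{w^*}=\mathbf L_w+(1-\varepsilon)\sum_a\boldsymbol\Pi_a.$$

The weights $w$ vanish inside $\mathbb I_a$, and every other index has the same weight to all members of $\mathbb I_a$. Hence $\mathbf L_w\mathbf x=d^{(a)}\mathbf x$ for $\mathbf x\in\mathbb H_a$. So $\mathbf L_{w^*}$ acts on $\mathbb H_a$ as the scalar $d^{(a)}+1-\varepsilon\le1$. On the orthogonal complement of $\bigoplus_a\mathbb H_a$, which is invariant, it agrees with $\mathbf L_w$. Therefore $w^*\in\mathbb W$. Since $\varphi(0)=0$, the weights $w^*$ also attain the maximum in (2) at $\mathbf X$.

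For $i,j\in\mathbb I_a$, take $\mathbf q_{ij}$ from Definition 2 and set

$$\mathbf v_{ij}=\frac{2\mathbf q_{ij}}{(1-\varepsilon)\gamma\Delta}.$$

These vectors are antisymmetric and have norm at most $1$, so they are valid subgradients at $\mathbf X_i-\mathbf X_j=\mathbf 0$. Keep the subgradients of Step 1 on all other pairs.

For $i\in\mathbb I_a$, the new weights add $\frac2{n_a}\sum_j\mathbf q_{ij}=2(\mathbf A_i-\mathbf M_i)$ to the right side of (8). The equations of the outliers do not change. So (8) holds for $\mathbf A$, $\mathbf X$ and $w^*$. For every $\mathbf X'$ we obtain

$$J_{\mathbf A}(\mathbf X')\ge F_{\mathbf A}(\mathbf X',w^*)\ge F_{\mathbf A}(\mathbf X,w^*)=J_{\mathbf A}(\mathbf X).$$

Hence $\hat{\mathbf X}=\mathbf X$. The bound on $\|\hat{\mathbf X}_i-\mathbf A_i\|$ is (9) for $w^*$. The last assertion of the theorem is the case $\varepsilon=0$. $\square$

### 4.3 Proof of Theorem 2

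Let $\theta=\pi/n$. Take a regular $n$-gon with vertices $\mathbf z_j$, indexed modulo $n$, and side $\ell=\Delta/(2\cos\theta)$. Then $\|\mathbf z_j-\mathbf z_{j+2}\|=\Delta$, so distinct vertices of the same parity are at least $\Delta$ apart.

Let $\mathbf t_j$ be the forward unit tangent of the circumcircle at $\mathbf z_j$, and let $\mathbf f_j=(\mathbf z_{j+1}-\mathbf z_j)/\ell$. Then $\mathbf t_j+\mathbf t_{j+1}=2\cos\theta\,\mathbf f_j$. Define

$$\mathbf A_j=\begin{cases}\mathbf z_j+\frac s2\mathbf t_j,&j\text{ even},\\ \mathbf z_{j+1}-\frac s2\mathbf t_{j+1},&j\text{ odd},\end{cases}$$

and define $\mathbf A'$ in the same way with the parities exchanged.

The matrix $\mathbf A$ is $(s,\Delta)$-clustered by the pairs $\{j-1,j\}$ with $j$ even, whose centroids are $\mathbf z_j$. The same holds for $\mathbf A'$ with $j$ odd. For every $j$,

$$\mathbf A_j-\mathbf A'_j=\pm(\ell-s\cos\theta)\mathbf f_j,\qquad \mathbf M_j-\mathbf M'_j=\pm\ell\,\mathbf f_j.$$

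Since $\ell/(\ell-s\cos\theta)=\Delta/(\Delta-2sc_n)$, part 2 follows. For part 1, run the construction with $\Delta/(2c_n)\le s$ in place of $s$. Then $\mathbf A=\mathbf A'$. $\square$

### 4.4 Proof of Corollary 1

**Lemma 1.** *Let $\mathbf b_i=\mathbf A_i-\mathbf m_a$ for $i\in\mathbb I_a$. If all $\|\mathbf b_i\|\le r$ and $v=n_a^{-1}\sum_i\|\mathbf b_i\|^2<r^2/4$, then $\rho_a\le r/(1-4v/r^2)$.*

*Proof.* The fraction $\theta$ of indices with $\|\mathbf b_i\|>r/2$ is at most $4v/r^2$. Put $\omega_i=0$ for these indices and $\omega_i=1/(1-\theta)$ for the others. The $\omega_i$ average to $1$ and the $\mathbf b_i$ average to $\mathbf 0$. So $\mathbf q_{ij}=\omega_j\mathbf b_i-\omega_i\mathbf b_j$ satisfies the equations of Definition 2. Whether zero, one or both of $\omega_i,\omega_j$ vanish, $\|\mathbf q_{ij}\|\le r/(1-\theta)$. $\square$

A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+t$ with probability at most $e^{-t^2/2}$.

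*Part 1.* Let $\ell=\sqrt{2\log n}$ and let $\mathbf g_i$ be the noise in row $i$. Apply the tail bound with $t=\ell+1$ to each $\mathbf g_i$ and to the concatenated noise of each cluster. There are at most $2n$ such vectors, and $e^{-t^2/2}=o(1/n)$. So with probability tending to one,

$$\max_i\|\mathbf g_i\|\le(1+o(1))\ell,\qquad \frac1{n_a}\sum_{i\in\mathbb I_a}\|\mathbf g_i\|^2\le\Big(\sqrt p+\frac{\ell+1}{\sqrt{n_a}}\Big)^2=o(\ell^2),$$

uniformly in $a$. The second bound gives $\|\mathbf m_a-\boldsymbol\mu_a\|=o(\ell)$, so the centroids are eventually at least $\Delta$ apart. Lemma 1 gives $\rho_a\le(1+o(1))\ell$, which is eventually below $\gamma\Delta/2=(1+\delta/4)\ell$. Apply Theorem 1 with $\varepsilon=0$.

*Part 2.* Let $\mathbb I_a$ index the points in $\mathbb B(\boldsymbol\mu_a,r)$. Every outlier has $\|\mathbf g_i\|>r$, an event of probability at most $\pi_{\min}/4$. By the law of large numbers, there are at most $(\pi_{\min}/4+o(1))n$ outliers, while $n_a\ge(3\pi_{\min}/4-o(1))n$. So we may take $\varepsilon=1/2$. Finally, $\rho_a\le2r=(1-\varepsilon)\gamma\Delta/2$, and the centroids are at least $14r=(1+\gamma\varepsilon)\Delta$ apart. Apply Theorem 1. $\square$

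### 4.5 Proof of Theorem 3

**Step 1: admissibility.** The choice $\lambda_i=\Delta^2/4$ satisfies (5), and the feasible set is closed. So $\mathfrak B$ is finite and the minimum is attained. The invariances are immediate.

In the variables $t_i=\|\mathbf X_i\|^2+\lambda_i$, the constraints are $t_i\ge\|\mathbf X_i\|^2$ and

$$\mathrm E\min_i\big(\|\mathbf z+\mathbf u\|^2-2\langle\mathbf z+\mathbf u,\mathbf X_i\rangle+t_i\big)\ge\mathrm E\|\mathbf u\|^2\quad\text{for all }\mathbf z.$$

The left side is concave in $(\mathbf X,t)$, so the feasible set is convex. Hence $\|\mathbf X\|_F^2+\mathfrak B(\mathbf X)=\min\sum_it_i$ is convex.

**Step 2: $\mathfrak B$ vanishes on $\Delta$-separated matrices.** Let $\mathbb S$ be the set of distinct rows of such a matrix. The balls $\mathbb B(\mathbf x,\Delta/2)$, $\mathbf x\in\mathbb S$, have disjoint interiors. Exchanging the centers of two balls does not change the volume of their intersection. So for every $\mathbf z$ and $0\le t\le\Delta/2$,

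$$\sum_{\mathbf x\in\mathbb S}\operatorname{vol}\big(\mathbb B(\mathbf z,\Delta/2)\cap\mathbb B(\mathbf x,t)\big)=\sum_{\mathbf x\in\mathbb S}\operatorname{vol}\big(\mathbb B(\mathbf x,\Delta/2)\cap\mathbb B(\mathbf z,t)\big)\le\operatorname{vol}\mathbb B(\mathbf z,t).$$

Dividing by the volume of $\mathbb B(\mathbf 0,\Delta/2)$ gives

$$\Pr\big(\operatorname{dist}(\mathbf z+\mathbf u,\mathbb S)\le t\big)\le\Pr(\|\mathbf u\|\le t).$$

This also holds trivially for $t>\Delta/2$. Hence $\mathrm E\operatorname{dist}(\mathbf z+\mathbf u,\mathbb S)^2\ge\mathrm E\|\mathbf u\|^2$, which is (5) with $\lambda=0$.

**Step 3: proof of part 1.** Take any $\mathbf X$, and let $\lambda$ attain $\mathfrak B(\mathbf X)$. Fix a cluster $a$, and write $\mathbf x_j=\mathbf X_j-\mathbf m_a$ and $\mathbf b_i=(\mathbf A_i-\mathbf m_a)/\gamma$. The function

$$f(\mathbf x)=\max_j\big(2\langle\mathbf x,\mathbf x_j\rangle-\|\mathbf x_j\|^2-\lambda_j\big)=\|\mathbf x\|^2-\min_j\big(\|\mathbf x-\mathbf x_j\|^2+\lambda_j\big)$$

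is convex, and (5) at $\mathbf z=\mathbf m_a$ says that $\mathrm Ef(\mathbf u)\le0$. Apply (6), and bound $f(\mathbf b_i)$ from below by its term $j=i$. This gives

$$\sum_{i\in\mathbb I_a}\lambda_i\ge\sum_{i\in\mathbb I_a}\big(2\langle\mathbf b_i,\mathbf x_i\rangle-\|\mathbf x_i\|^2\big).$$

Summing over the clusters,

$$\gamma\mathfrak B(\mathbf X)\ge2\langle\mathbf A-\mathbf M,\mathbf X-\mathbf M\rangle-\gamma\|\mathbf X-\mathbf M\|_F^2.$$

Therefore

$$\|\mathbf A-\mathbf X\|_F^2+\gamma\mathfrak B(\mathbf X)\ge\|\mathbf A-\mathbf M\|_F^2+(1-\gamma)\|\mathbf X-\mathbf M\|_F^2.$$

By Step 2, $\mathfrak B(\mathbf M)=0$, so $\mathbf M$ is the unique minimizer.

**Step 4: proof of part 2.** We need one sampling estimate.

**Lemma 2.** *Let $\xi,\xi_1,\dots,\xi_m$ be independent and uniform on the unit ball, let $\bar\xi=m^{-1}\sum_i\xi_i$, and let $0<\eta<1$. There are $C,c>0$ depending only on $p$ and $\eta$ such that, with probability at least $1-Ce^{-cm}$, we have $\|\bar\xi\|\le\eta$ and*

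$$\frac1m\sum_if(\xi_i-\bar\xi)\le\mathrm Ef\big((1+2\eta)\xi\big)\quad\text{for every convex }f:\mathbb R^p\to\mathbb R.$$

*Proof.* Put $h=\eta/(4p+8)$ and $\kappa=1+2\eta$. Partition the ball into finitely many cells of positive volume and diameter at most $h$. By Hoeffding's inequality, with the stated probability, $\|\bar\xi\|\le h$ and the empirical frequency of every cell is at most $1+\eta$ times its probability. We work on this event.

Both distributions in the claim have mean zero. After subtracting an affine function, we may thus assume $f\ge0=f(\mathbf 0)$. Then $f(t\mathbf x)\le tf(\mathbf x)$ for $0\le t\le1$. Let $T=\mathrm Ef(\kappa\xi)$.

Let $\tilde\xi_i$ and $\tilde\xi$ be the barycenters of the cells containing $\xi_i$ and $\xi$. The frequency bound and Jensen's inequality give

$$\frac1m\sum_if\Big(\frac{\kappa\tilde\xi_i}{1+\eta}\Big)\le\frac1{(1+\eta)m}\sum_if(\kappa\tilde\xi_i)\le\mathrm Ef(\kappa\tilde\xi)\le T. \tag{11}$$

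Next let $\|\mathbf v\|\le1/(p+2)$. The function $1+(p+2)\langle\mathbf v,\xi\rangle$ takes values in $[0,2]$ and is a probability density with respect to the law of $\xi$. Since $\xi$ has covariance $\mathbf I/(p+2)$, the resulting law has mean $\mathbf v$. Jensen's inequality gives $f(\kappa\mathbf v)\le2T$, so $f(\kappa\mathbf v/2)\le T$.

The vectors $\zeta_i=\xi_i-\bar\xi-\tilde\xi_i$ have norm at most $2h$. Taking $\mathbf v=2\zeta_i/\eta$ therefore gives $f(\kappa\zeta_i/\eta)\le T$. Finally,

$$\xi_i-\bar\xi=\frac{1+\eta}{\kappa}\cdot\frac{\kappa\tilde\xi_i}{1+\eta}+\frac\eta\kappa\cdot\frac{\kappa\zeta_i}{\eta}$$

is a convex combination. Apply $f$, average over $i$, and use (11). $\square$

Apply Lemma 2 to each cluster with $\eta=\delta/16$, and take a union bound. The centroids are then at least $2+\delta-2\eta\ge\Delta$ apart. Since $1+2\eta=\gamma\Delta/2$, the lemma applied to $f(\cdot/\gamma)$ is exactly (6). Part 1 completes the proof. $\square$

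## 5 Conclusion

The dependence on cluster sizes found in [23] comes from the sum-of-norms penalty, and a different fixed convex penalty removes it. Problem (3) recovers every clustering whose centroids are more than two diameters apart, tolerates outliers, and has the best uniform Lipschitz constant possible for this task. The packing penalty likewise removes the failure on nearby balls found in [8].

Our results are theoretical, and we report no experiments. The length $\Delta$ must be supplied or scanned, as $\alpha$ must be for SON. The semidefinite program is more expensive than SON, and our algorithm for the packing penalty is polynomial only in fixed dimension. Finding fast solvers for both penalties remains open.
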